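# Exact learning rate of the polynomial least square algorithm on real quadratic Julia sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares over polynomials bounded by $B$ on $[-1,1]$, with a penalty on the coefficients. The inputs follow the Hausdorff measure of a real quadratic Cantor Julia set of dimension $\alpha$, the outputs are bounded by 1, and the regression function has integer smoothness $s\ge1$. We determine, up to constants, the least worst-case expected error over all deterministic choices of the degree $d\le n$ and of the regularization parameter. For fixed $B>1$ it is $((\log n)^{1-\alpha/\beta}/n)^{2s/(2s+\alpha)}$, where $\beta\in(\alpha,1)$ is given by a pressure function. Without the constraint it is $n^{-2s/(2s+\beta)}$, and one formula covers the intermediate radii. Thus the constraint gains a power of $n$, but no such tuning reaches the minimax rate. Jackson kernels of growing order are a main tool.

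**Keywords:** Learning theory; Lower bound; Rate of convergence; Jackson operator; Julia set

## 1. Introduction

In regression the input distribution need not have a density, so learning rates are often stated for arbitrary inputs. Zhang, Cao and Xu [15] obtained such a rate for least squares over uniformly bounded polynomials. Their proof uses the uniform bound to apply a probability inequality, and their simulation omits it. This paper finds how far their rate can be improved for a family of singular inputs. For these inputs the uniform bound changes the exponent of the rate.

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be independent samples from a distribution $\rho$ on $[-1,1]\times[-1,1]$, with input distribution $\mu$ and regression function $m(x)=\mathbf E(y\mid x)$. The excess risk of $f$ is $\|f-m\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. We write $\|\cdot\|_\infty$ for the maximum norm on $[-1,1]$.

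**Definition 1.** Fix an integer $s\ge1$ and $C_0>0$. The class $\mathcal W$ consists of the functions $m$ with $\|m\|_\infty\le1$ for which $m^{(s-1)}$ has Lipschitz constant at most $C_0$.

Let $\mathcal H_d$ be the space of real polynomials of degree at most $d$, and let $a(f)$ be the vector of monomial coefficients of $f$. For $1<B\le\infty$ put $\mathcal F_{d,B}=\{f\in\mathcal H_d:\|f\|_\infty\le B\}$. The estimator is

$$f_{\mathbf z}=\arg\min_{f\in\mathcal F_{d,B}}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|a(f)\|_2^2\Big\}.\tag{1}$$

When $\lambda=0$, any measurable choice of minimizer is allowed.

For fixed $B$, the rate stated in [15] is $(\log n/n)^{2k/(2k+1)}$ with $k=s-1$. Local Rademacher bounds [2] and Jackson's theorem improve this to $n^{-2s/(2s+1)}$. Other algorithms are known to be faster on supports of low dimension (see [4,10]). For Gaussian kernels and a support of box dimension $\alpha$ on the line, Hamm and Steinwart [10] proved the upper bound $n^{-2s/(2s+\alpha)}\log^2n$. Least squares is also known to be suboptimal for certain large classes [5] and for certain linear problems [13]. We know of no earlier matching bounds for (1) on a fixed fractal input distribution.

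**Definition 2.** Fix $b>4$, and let

$$T(x)=bx^2-\frac{b-2}4,\qquad I=\Big[-\frac12,\frac12\Big],\qquad \phi_\pm(z)=\pm\sqrt{\frac{4z+b-2}{4b}}.$$

The maps $\phi_\pm$ are the inverse branches of $T$. For a word $v\in\{+,-\}^k$ of length $|v|=k$, put $\phi_v=\phi_{v_1}\circ\dots\circ\phi_{v_k}$ and $I_v=\phi_v(I)$. The Julia set of $T$ is the Cantor set $J=\bigcap_k\bigcup_{|v|=k}I_v$. From now on $\alpha$ is its Hausdorff dimension, and $\mu$ is the normalized $\alpha$-dimensional Hausdorff measure on $J$. Define the pressure $P$ and two exponents by

$$P(t)=\lim_{k\to\infty}\frac1k\log_2\sum_{|v|=k}|I_v|^t,\qquad \beta=-\frac{2s}{P(\alpha+2s)},\qquad \theta=\frac{\beta}{2s+\beta}.$$

The efficiency of (1) is measured by

$$R_n(B)=\inf_{0\le d\le n,\ \lambda\ge0}\ \sup_\rho\ \mathbf E\|f_{\mathbf z}-m\|_\mu^2,$$

where $\rho$ has input distribution $\mu$ and $m\in\mathcal W$.

Fix $B_0>1$. The positive constants $c,C,n_0$, and those implied by $\asymp$, depend only on $b,s,C_0,B_0$.

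**Theorem 1.** *We have $\alpha<\beta<1$. Let $n\ge n_0$, $B_0\le B\le\infty$ and $L=\min\{\log(nB),n^\theta\}$. Then*

$$R_n(B)\asymp\varepsilon_n:=\Big(\frac{L^{1-\alpha/\beta}}{n}\Big)^{2s/(2s+\alpha)}.$$

*This order is attained with*

$$d=\lceil L/h_*\rceil,\qquad \lambda=e^{-6d},\qquad h_*=\big(L^{1+2s/\beta}/n\big)^{1/(2s+\alpha)}.\tag{2}$$

The two extreme cases are the algorithm analyzed in [15] and the algorithm simulated there.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

(i) *For fixed finite $B$, $R_n(B)\asymp((\log n)^{1-\alpha/\beta}/n)^{2s/(2s+\alpha)}$ as $n\to\infty$.*

(ii) *$R_n(\infty)\asymp n^{-2s/(2s+\beta)}$.*

(iii) *The minimax risk over all estimators has order $n^{-2s/(2s+\alpha)}$, which is $o(R_n(B))$ uniformly in $B\ge B_0$.*

The proof shows that, for fixed $B$, bounded polynomials act on $J$ like independent polynomials of degree about $\log n$ on pieces of length about $(\log n)/d$. Within a piece, they share their degrees of freedom equally among the intervals $I_v$ of one generation, although these have unequal mass. The inequality $\alpha<\beta$ expresses this mismatch. It is a form of the known dimension drop for the measure of maximal entropy (see Zdunik [14]), and we include a short proof. Recent related work on Julia sets concerns norming meshes [11] and pressure bounds for Chebyshev polynomials [3].

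Section 2 describes the input distribution. Section 3 gives the approximation results. Theorem 1 and Corollary 1 are proved in Section 4, and Section 5 concludes.

## 2. Geometry of the input distribution

The maps $\phi_\pm$ are univalent on the disc $|z|<(b-2)/4$ and map it into itself. Fix $1/2<r_0<\min\{3/4,(b-2)/4\}$, and let $\Delta=\{|z|\le r_0\}$. Then $\phi_+(\Delta)$ and $\phi_-(\Delta)$ are disjoint compact subsets of the interior of $\Delta$. By Koebe's distortion theorem, for every word $w$,

$$|\phi_w(z)-\phi_w(z')|\asymp|I_w|\,|z-z'|,\qquad z,z'\in\Delta.\tag{3}$$

On $I_+\cup I_-$, direct calculation gives

$$b^2-4b\le T'(x)^2\le b^2,\qquad T'(x)^2\big(\tfrac14-x^2\big)\ge b\big(\tfrac14-T(x)^2\big).$$

The second inequality says that $\phi_\pm$ contract the metric $dx/\sqrt{1/4-x^2}$ by the factor $b^{-1/2}$. Hence

$$b^{-k}\le|I_v|\le C\max\{b,b^2-4b\}^{-k/2}\le C2^{-k},\qquad |v|=k.\tag{4}$$

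Thus an iterate of $T$ is expanding. Consequently $\alpha>0$, and the $\alpha$-dimensional measure of $J$ is positive and finite (see [9, Chapters 4 and 5]). By (3),

$$|I_{wu}|\asymp|I_w||I_u|,\qquad \mu(\phi_w(A))\asymp|I_w|^\alpha\mu(A)\quad(A\subset J\text{ Borel}).\tag{5}$$

The sums defining $P$ are therefore submultiplicative and supermultiplicative up to constants. So the limit exists, and

$$\sum_{|v|=k}|I_v|^\alpha\asymp1,\qquad \sum_{|v|=k}|I_v|^{\alpha+2s}\asymp2^{-2sk/\beta}.\tag{6}$$

Let $u\wedge v$ be the longest common prefix of $u$ and $v$. If neither word is a prefix of the other, (3) gives

$$\operatorname{dist}(\phi_u(\Delta),\phi_v(\Delta))\ge c|I_{u\wedge v}|.\tag{7}$$

For $0<h\le1$, let $\mathcal P_h$ consist of the words $w$ with $|I_w|\le h$ that have no proper prefix with this property. The corresponding intervals cover $J$, have length $\asymp h$ and mass $\asymp h^\alpha$, and are at least $ch$ apart. In particular $\mu([x-h,x+h])\asymp h^\alpha$ for $x\in J$.

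**Lemma 1.** *There holds $\alpha<\beta<1$, $b^\alpha\le4$, and $\theta<\min\{1/3,\alpha/(2-\alpha)\}$.*

**Proof.** From (4) and (6) we get $b^\alpha\le4$ and $4^{1/\beta}\ge\max\{b,b^2-4b\}$. Hence $\beta<1$ and $\theta<1/3$.

Let $v_1,v_2,\dots$ be independent fair signs. Then $W_k=2^k\mu(I_{v_1\dots v_k})$ is a positive martingale of mean 1, and

$$\mathbf EW_k^{1+2s/\alpha}\asymp2^{2sk(1/\alpha-1/\beta)}.$$

If $\beta\le\alpha$, this martingale converges almost surely to a limit of mean 1.

At the fixed points $1/2$ and $1/b-1/2$ of $T$, the values of $|T'|$ are $b$ and $b-2$. So the two constant words of length $j$ have masses $\asymp b^{-\alpha j}$ and $\asymp(b-2)^{-\alpha j}$, which cannot both be $\asymp2^{-j}$. By (5), there is a word $u$ such that $W_{k+|u|}/W_k\notin[1/2,2]$ whenever $v_{k+1}\dots v_{k+|u|}=u$. Almost surely this happens infinitely often, so the limit is 0. This contradiction proves $\alpha<\beta$.

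For $v=v_1\dots v_k$ we have $|\phi_v'(0)|^{-2}=\prod_{j=1}^k(4bz_j+b^2-2b)$, where $z_j=\phi_{v_{j+1}\dots v_k}(0)$ has mean zero. Two applications of Jensen's inequality give

$$\sum_{|v|=k}|I_v|^\alpha\ge c\,2^k(b^2-2b)^{-\alpha k/2}.$$

Thus $4^{1/\alpha}\le b^2-2b$, and

$$4^{1/\alpha-1/\beta}\le\min\Big\{b-2,\frac{b-2}{b-4}\Big\}\le3.$$

So $1/\alpha-1/\beta<1$, which implies $\alpha/(2-\alpha)>\beta/(2+\beta)\ge\theta$. □

For example, when $T(x)=6x^2-1$ these estimates give $0.43<\alpha<\beta<0.56$.

## 3. Approximation of Jackson type on the Julia set

We write $\|\cdot\|_J$ for the maximum norm on $J$, and $T^k$ for the $k$-th iterate of $T$. Bounds on degrees may be real numbers. The classical inequalities of Bernstein, Chebyshev and Landau–Kolmogorov are used freely (see [8]).

**Definition 3.** For $0<h\le1$ and $\ell\ge1$, the space $V(h,\ell)$ consists of the functions $F$ on $J$ such that, for every $w\in\mathcal P_h$, the function $F\circ\phi_w$ agrees on $J$ with a member of $\mathcal H_\ell$.

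Thus $\dim V(h,\ell)\asymp h^{-\alpha}\ell$, and $V(1,\ell)=\mathcal H_\ell$.

**Lemma 2.** *Let $F\in V(h,\ell)$ and $\ell<2^k\le2\ell$. For $w\in\mathcal P_h$, $|v|=k$ and $x\in J\cap I_{wv}$, we have $F(x)^2\le C\|F\|_\mu^2/\mu(I_{wv})$. Consequently*

$$\|F\|_J^2\le Ch^{-\alpha}\ell^2\|F\|_\mu^2.\tag{8}$$

**Proof.** By (5), it suffices to prove the first assertion for $h=1$. Given $t\in J$, interpolate $F$ at the $2^k$ points $x_u=\phi_u(t)$, $|u|=k$. The Lagrange polynomials are

$$l_u(x)=\frac{T^k(x)-t}{(T^k)'(x_u)(x-x_u)}.$$

For $x\in J\cap I_v$ we have $|l_u(x)|\le C|I_u|/|I_{u\wedge v}|$, by (3) and (7). Group the words $u$ according to $v'=u\wedge v$, and use $|I_u|^{2-\alpha}\le C|I_{v'}|^{2-2\alpha}\mu(I_u)$. This gives

$$\sum_u\frac{l_u(x)^2}{\mu(I_u)}\le C\sum_{v'\text{ prefix of }v}|I_{v'}|^{-\alpha}\le\frac C{\mu(I_v)}.$$

By the Cauchy–Schwarz inequality,

$$F(x)^2\le\frac C{\mu(I_v)}\sum_u\mu(I_u)F(\phi_u(t))^2.$$

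Integrating with respect to $\mu(dt)$ and using (5) proves the first assertion. Finally, $\mu(I_{wv})\ge ch^\alpha b^{-\alpha k}\ge ch^\alpha4^{-k}$, which proves (8). □

**Proposition 1.** *For $0<h\le1$ and $\ell\ge1$, there is $m\in\mathcal W$ such that $\|m-F\|_\mu\ge ch^s\ell^{-s/\beta}$ for all $F\in V(h,\ell)$.*

**Proof.** Put $V=V(h,\ell)$, and take $k$ as in Lemma 2. Consider the words $u=wv$ with $w\in\mathcal P_h$ and $|v|=k+k_0$. If the constant $k_0$ is large, Lemma 2 gives $\int_{I_u}F^2d\mu\le\frac12\|F\|_\mu^2$ for all $F\in V$. Hence, in $L_2(\mu)$,

$$\operatorname{dist}(\mathbf 1_{I_u},V)^2\ge\tfrac12\mu(I_u).$$

By (7), there are smooth functions $0\le\eta_u\le1$ with disjoint supports such that $\eta_u=1$ on $I_u$ and $|\eta_u^{(s)}|\le C|I_u|^{-s}$. For small $c$, the function $m=c\sum_u\xi_u|I_u|^s\eta_u$ lies in $\mathcal W$ for all signs $\xi_u$. Averaging over independent fair signs, we obtain from (5) and (6)

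$$\mathbf E\operatorname{dist}(m,V)^2=c^2\sum_u|I_u|^{2s}\operatorname{dist}(\mathbf 1_{I_u},V)^2\ge c'h^{2s}\ell^{-2s/\beta}.$$

Some choice of signs gives the assertion. □

The next lemma gives the matching upper estimate for $h=1$. Its proof follows Dzyadyk's method of polynomial substitutes for the Cauchy kernel (see [1]), with kernels built from the iterates of $T$.

**Lemma 3.** *Suppose that $F^{(s-1)}$ has Lipschitz constant at most 1 on $I$. For each $k\ge0$ there is $p\in\mathcal H_{C2^k}$ such that $|F-p|\le C|I_v|^s$ on $J\cap I_v$ for all $|v|=k$.*

**Proof.** Let $\tau_u$ be the Taylor polynomial of $F$ of degree $s-1$ at $\phi_u(0)$. Put $\sigma_u=\tau_u-\tau_{u^-}$, where $u^-$ is $u$ without its last letter. Then $|\sigma_u|\le C|I_u|^s$ on $I_u$. Since the degree is fixed, such a bound also holds on the curve $\Gamma_u=\phi_u(\partial\Delta)$.

For $1\le j=|u|\le k$ and $\zeta\in\Gamma_u$, set

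$$\pi_{u,\zeta}(x)=\frac{T^k(x)}{T^k(\zeta)}\left(\frac{T^j(x)-T^j(\zeta)}{(T^j)'(\zeta)(x-\zeta)}\right)^{\nu},$$

where $\nu$ is a fixed integer with $2^\nu>b^s$. This polynomial equals 1 at $\zeta$. Therefore

$$p(x)=\tau_\emptyset(x)+\sum_{1\le|u|\le k}\frac1{2\pi\mathrm i}\oint_{\Gamma_u}\sigma_u(\zeta)\frac{1-\pi_{u,\zeta}(x)}{\zeta-x}\,d\zeta$$

is a polynomial of degree at most $C2^k$.

Let $x\in J\cap I_v$. If the terms $\pi_{u,\zeta}$ are omitted, Cauchy's formula reduces the expression to $\tau_v(x)$, which is within $C|I_v|^s$ of $F(x)$. It remains to bound the omitted terms.

Since $|T(z)|\ge2|z|^2$ for $|z|\ge1/2$, we have $|T^k(x)/T^k(\zeta)|\le(2r_0)^{-2^{k-j}}$. Put $w=u\wedge v$ and $i=|w|$. By (3)–(5) and (7),

$$|x-\zeta|\ge c|I_w|,\qquad |I_u|\le C2^{i-j}|I_w|,\qquad |I_u|\le|I_w|\le Cb^{k-i}|I_v|.$$

The curve $\Gamma_u$ has length at most $C|I_u|$, and $|(T^j)'|\asymp|I_u|^{-1}$ on it. So the term belonging to $u$ is at most

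$$C|I_v|^s\,b^{s(k-j)}(2r_0)^{-2^{k-j}}\big(b^s2^{-\nu-1}\big)^{j-i}.$$

For given $i$ and $j$ there are at most $2^{j-i}$ words $u$. Summing over $i$ and then over $j$ gives $C|I_v|^s$. Taking the real part of $p$ finishes the proof. □

We now join polynomial pieces by means of the Jackson kernel

$$K_{q,r}(t)=\frac1{\lambda_{qr}}\Big(\frac{\sin(qt/2)}{\sin(t/2)}\Big)^{2r},\qquad \int_{-\pi}^\pi K_{q,r}(t)\,dt=1.$$

This is an even trigonometric polynomial of degree $r(q-1)$. The quotient in brackets is at least $2q/\pi$ for $|t|\le\pi/q$, and has modulus at most $\pi/|t|$ for $|t|\le\pi$. It follows, for all integers $q,r\ge1$, that

$$\int_{\tau\le|t|\le\pi}K_{q,r}(t)\,dt\le\min\Big\{1,\frac\pi2\Big(\frac{\pi^2}{2q\tau}\Big)^{2r-1}\Big\}\le\Big(\frac{10}{q\tau}\Big)^r.\tag{9}$$

**Lemma 4.** *There is a linear map $G:V(h,\ell)\to\mathcal H_{C\ell/h}$ with*

$$\|GF-F\|_J\le e^{-\ell}\|F\|_J,\qquad \|GF\|_\infty\le C^\ell\|F\|_J.$$

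**Proof.** Assume $\|F\|_J=1$, and let $p_w\in\mathcal H_\ell$ agree with $F\circ\phi_w$ on $J$. Every interval of length $t$ has mass at most $Ct^\alpha$, so

$$\int\log|x-\zeta|\,\mu(dx)\ge\log(1+|\zeta|)-C,\qquad \zeta\in\mathbb C.$$

Summing over the zeros of $p_w$ shows that $|p_w|\le C^\ell$ on $\Delta$.

Thus $p_w\circ T^{|w|}$ is bounded by $C^\ell$ on $\phi_w(\Delta)$, which contains a complex $ch$-neighborhood of $I_w$. Its Chebyshev series on $I_w$ therefore converges at a fixed geometric rate. Let $S_w$ be the partial sum of degree $j=\lceil C\ell\rceil$, with $C$ large. Then $|S_w-F|\le e^{-\ell}/2$ on $J\cap I_w$, and $|S_w|\le C^\ell$ on $I_w$. By Chebyshev's inequality,

$$|S_w(x)|\le\big(C_1(1+\delta_w(x))\big)^j,\qquad \delta_w(x)=\operatorname{dist}(x,I_w)/h.$$

Choose a constant $\gamma>0$ such that the intervals $I_w$, $w\in\mathcal P_h$, are at least $2\gamma h$ apart. Let $I_w'$ be the $\gamma h$-neighborhood of $I_w$. With $r=j+2$ and $q=\lceil A/h\rceil$, define $\chi_w\in\mathcal H_{qr}$ by

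$$\chi_w(\cos\vartheta)=\int_{-\pi}^\pi K_{q,r}(t)\,\mathbf 1_{I_w'}(\cos(\vartheta+t))\,dt.$$

Then $0\le\chi_w\le1$ on $[-1,1]$. By (9), with $C_2$ independent of $A$,

$$|(1-\chi_w)S_w|\le(C_2/A)^r\quad\text{on }I_w,$$

$$|\chi_wS_w|\le(C_2/A)^r(1+\delta_w)^{-2}\quad\text{on }[-1,1]\cap\{\delta_w\ge2\gamma\}.$$

Set $GF=\sum_w\chi_wS_w$, which is linear in $F$. At each point, $\sum_w(1+\delta_w)^{-2}\le C$, and only boundedly many $w$ have $\delta_w<2\gamma$. A sufficiently large constant $A$ gives both estimates. □

**Proposition 2.** *Let $m\in\mathcal W$, $0<h\le1$ and $\ell\ge C$. There is $g\in\mathcal H_{C\ell/h}$ with*

$$\|m-g\|_\mu\le Ch^s\ell^{-s/\beta},\qquad \|m-g\|_\infty\le C^\ell h^s.$$

**Proof.** We start from the Jackson operator used in [15]. With $q=\lceil1/h\rceil$, define $Q\in\mathcal H_{C/h}$ by

$$Q(\cos\vartheta)=-\int_{-\pi}^\pi K_{q,s+1}(t)\sum_{j=1}^s(-1)^j\binom sj m(\cos(\vartheta+jt))\,dt.$$

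By (9), the periodic function $(m-Q)\circ\cos$ is bounded by $Ch^s$. Differentiation under the integral shows that its $s$-th derivative is essentially bounded by $C$. The Landau–Kolmogorov inequality and the smoothness of $\arccos$ on $I$ give

$$|(m-Q)^{(j)}|\le Ch^{s-j}\quad\text{a.e. on }I,\qquad 0\le j\le s.$$

For $w\in\mathcal P_h$ and $1\le j\le s$, Cauchy's estimate gives $|\phi_w^{(j)}|\le Ch$ on $I$. So the $s$-th derivative of $(m-Q)\circ\phi_w$ is bounded by $Ch^s$.

Apply Lemma 3 to each of these functions, with a suitable $2^k\asymp\ell$. We obtain $F\in V(h,\ell)$ such that $|m-Q-F|\le Ch^s|I_v|^s$ on $J\cap I_{wv}$ for $|v|=k$. Hence $\|F\|_J\le Ch^s$, and (6) gives $\|m-Q-F\|_\mu\le Ch^s\ell^{-s/\beta}$. By Lemma 4, the polynomial $g=Q+GF$ has the required properties. □

## 4. Proof of Theorem 1

Throughout this section $n$ is large, and $o(\cdot)$ is uniform in $B,d,\lambda$. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

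Let $V$ be a $D$-dimensional space of continuous functions on $J$, with a basis $\psi_1,\dots,\psi_D$ orthonormal in $L_2(\mu)$. Put

$$\kappa(V)=\Big\|\sum_i\psi_i^2\Big\|_J=\sup_{F\in V\setminus\{0\}}\frac{\|F\|_J^2}{\|F\|_\mu^2},\qquad Z(V)=\sup_{F\in V,\ \|F\|_\mu\le1}\langle y-m,F\rangle_n.$$

Since $Z(V)^2=\sum_i\langle y-m,\psi_i\rangle_n^2$, we have

$$\mathbf EZ(V)^2\le D/n.\tag{10}$$

**Lemma 5** (*See Cohen, Davenport and Leviatan [7, Theorem 1]*). *With probability at least $1-2D\exp\{-cn/\kappa(V)\}$, every $F\in V$ satisfies $\|F\|_\mu^2\le2\|F\|_n^2$.*

We also use Bernstein's inequality $|f(z)|\le|z+\sqrt{z^2-1}|^{\deg f}\|f\|_\infty$, with the branch of modulus at least 1. On the unit circle it yields

$$\|a(f)\|_2\le3^{\deg f}\|f\|_\infty.\tag{11}$$

Given $d$ and $\lambda$, define

$$N=\max\{\log n,\min\{d,\log(1/\lambda)\}\},\qquad \ell=\min\{\log(nB),N\},\qquad h=\ell/N,\tag{12}$$

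where $\log(1/0)=\infty$. Comparison with $f=0$ in (1) gives $\lambda\|a(f_{\mathbf z})\|_2^2\le1$. So the next lemma applies to $f_{\mathbf z}$.

**Lemma 6.** *There is a constant $C$ such that every $f\in\mathcal F_{d,B}$ with $\lambda\|a(f)\|_2^2\le1$ is within $1/n$, in $\|\cdot\|_J$, of the space $V_1=V(h,C\ell)$.*

**Proof.** By (12), either $d\le N$ or $\|a(f)\|_2\le e^{N/2}$.

Suppose first that $\ell=N$, so $h=1$. If $d\le N$, then $f\in V_1$. Otherwise, deleting the monomials of degree above $j$ changes $f$ by at most $e^{N/2}2^{-j}$ on $I$. Since $N\ge\log n$, some $j\le CN$ suffices.

Now suppose that $\ell=\log(nB)$. We claim that

$$|f(z)|\le Be^{CN|\operatorname{Im}z|},\qquad |z|\le3/4.$$

If $d\le N$, this follows from Bernstein's inequality. Otherwise $|f|\le3e^{N/2}\le Be^{2N}$ on $|z|\le7/8$. Apply the two-constants theorem in the upper and lower halves of that disc. The claim follows because $|f|\le B$ on the diameter, while the harmonic measure of the arc is at most $C|\operatorname{Im}z|$ for $|z|\le3/4$.

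For $w\in\mathcal P_h$ we have $|\operatorname{Im}\phi_w|\le Ch$ on $\Delta$, so $|f\circ\phi_w|\le e^{C\ell}$ there. The Taylor polynomial of $f\circ\phi_w$ of degree $j$ at 0 has error at most $Ce^{C\ell}(2r_0)^{-j}$ on $I$. For some $j\le C'\ell$ this is at most $e^{-\ell}\le1/n$. □

Next we bound from below the amount of noise that (1) fits. Comparing the optimal empirical value with a localized supremum is in the spirit of Chatterjee [6]. Write $D(t)=N^\alpha t^{1-\alpha}$, so that $\dim V_1\asymp D(\ell)=h^{-\alpha}\ell$.

**Proposition 3.** *Fix $0<\eta\le1/2$. Let $y$ be a fair sign independent of $x$, and suppose that*

$$\log^2n\le N\le n,\qquad \log n\le t\le\ell,\qquad N^\alpha t^{2-\alpha}\le n^{1-\eta}.$$

*Then, with $c$ and $n_0$ depending also on $\eta$,*

$$\mathbf E\|f_{\mathbf z}\|_\mu^2\ge\frac{cD(t)^2}{nD(\ell)}.$$

**Proof.** Put $j=c_0t$, with a small constant $c_0$ chosen below. Let $V=V(t/N,j)$ and $D=\dim V\asymp D(t)$. By (8), the number $\kappa=\kappa(V)$ satisfies $\kappa\le CDj$ and $\kappa\le Cn^{1-\eta}$.

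Choose an orthonormal basis $\{\psi_i\}$ of $V$, each member of which is supported on one interval of $\mathcal P_{t/N}$. Define

$$F=\sum_i\langle y,\psi_i\rangle_n\psi_i,\qquad \Psi(f)=2\langle y,f\rangle_n-\|f\|_n^2.$$

We have $\mathbf E\langle y,F\rangle_n=D/n$. If $\Sigma$ is the empirical Gram matrix of the basis, then

$$\mathbf E\|F\|_n^2=\frac1n\mathbf E\operatorname{tr}\Sigma^2\le\frac Dn\Big(1+\frac\kappa n\Big).$$

Thus $\mathbf E\Psi(F)\ge(1-o(1))D/n$.

Let $\Omega$ be the event that $|\langle y,\psi_i\rangle_n|\le n^{-1/2}\log n$ for all $i$. Bernstein's probability inequality gives $\operatorname{Prob}(\Omega^c)\le2De^{-(\log n)^2/4}$. Always $\|F\|_J\le\kappa$, so $\Omega^c$ contributes $o(1/n)$ to $\mathbf E\Psi(F)$. On $\Omega$,

$$\|F\|_J\le\sqrt{(j+1)\kappa/n}\,\log n.\tag{13}$$

Set $g=GF$ on $\Omega$ and $g=0$ otherwise. For small $c_0$, Lemma 4 and (13) give

$$\deg g\le N/5,\qquad \|g\|_\infty\le e^{\eta t/4}n^{-\eta/2}\log n\le\min\{B,e^{N/8}\}.$$

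Since $N>\log n$, (12) implies $N\le d$ and $\lambda\le e^{-N}$. So $g\in\mathcal F_{d,B}$, and (11) gives

$$\lambda\|a(g)\|_2^2\le e^{-N}9^{N/5}e^{N/4}\le1/n.$$

By (1), it follows that $\Psi(f_{\mathbf z})\ge\Psi(g)-1/n$.

On $\Omega$, the difference $H=g-F$ satisfies

$$\|H\|_J\le Ce^{-j}j(\log n)\sqrt{D/n}=o(\sqrt{D/n}).$$

It also lies in the fixed space $(G-\mathrm{id})V$, whose dimension is at most $D$. By (10) and the Cauchy–Schwarz inequality, the quantity

$$\Psi(g)-\Psi(F)=2\langle y,H\rangle_n-2\langle F,H\rangle_n-\|H\|_n^2$$

has absolute integral $o(D/n)$ over $\Omega$. As $D\to\infty$, we conclude that $\mathbf E\Psi(f_{\mathbf z})\ge D/(2n)$.

Finally, Lemma 6 and (10) give

$$\frac D{4n}\le\mathbf E\langle y,f_{\mathbf z}\rangle_n\le C\sqrt{\frac{D(\ell)}n}\Big((\mathbf E\|f_{\mathbf z}\|_\mu^2)^{1/2}+\frac1n\Big)+\frac1n.$$

Since $D(\ell)\le N\le n$, the assertion follows. □

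**Proof of Theorem 1.** Lemma 1 gives $\alpha<\beta<1$. From $\log n\le L\le n^\theta$ and (2),

$$h_*\le1,\qquad \varepsilon_n=h_*^{2s}L^{-2s/\beta}=\frac{h_*^{-\alpha}L}n\le n^{\theta-1}.\tag{14}$$

*Lower bound.* Fix $d\le n$ and $\lambda\ge0$, and let $R=\sup_\rho\mathbf E\|f_{\mathbf z}-m\|_\mu^2$. Apply Proposition 1 to $V_1$ and take $y=m(x)$. By Lemma 6,

$$R\ge ch^{2s}\ell^{-2s/\beta}-n^{-2}\ge cN^{-2s/\beta}-n^{-2}.\tag{15}$$

By Lemma 1, we can fix $0<\eta<\min\{1/3,\ 1-\alpha,\ \alpha/(2-\alpha)-\theta\}$. We distinguish three cases.

(i) Let $N<\log^2n$. Then (15) already exceeds $\varepsilon_n$.

(ii) Let $N\ge\log^2n$ and $N^\alpha\ell^{2-\alpha}\le n^{1-\eta}$. Proposition 3 with $t=\ell$, together with (15), gives

$$R\ge c\max\{h^{2s}\ell^{-2s/\beta},\ h^{-\alpha}\ell/n\}.$$

If $\ell=N$, then $h=1$ and the maximum is at least $n^{\theta-1}\ge\varepsilon_n$. Otherwise $\ell=\log(nB)\ge L$. The geometric mean of the two terms, with weights $\alpha/(2s+\alpha)$ and $2s/(2s+\alpha)$, is then $(\ell^{1-\alpha/\beta}/n)^{2s/(2s+\alpha)}\ge\varepsilon_n$.

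(iii) Let $N\ge\log^2n$ and $N^\alpha\ell^{2-\alpha}>n^{1-\eta}$. Then $n^{(1-\eta)/2}\le N\le n$. Since $\eta<1-\alpha$, there is $t\in[\log n,\ell]$ with $N^\alpha t^{2-\alpha}=n^{1-\eta}$. Proposition 3 gives

$$nR\ge\frac{cD(t)^2}N=cN^{\frac{2\alpha}{2-\alpha}-1}\,n^{\frac{2(1-\eta)(1-\alpha)}{2-\alpha}}.$$

The right side is monotone in $N$. At the two ends of the range it is at least $cn^{(1-\eta)/2}$ and $cn^{\alpha/(2-\alpha)-\eta}$, respectively. Both are at least $cn^\theta$, so $R\ge c\varepsilon_n$ by (14).

*Upper bound.* Choose $d$ and $\lambda$ by (2). Then $L\le d\le\sqrt n+1$. Apply Proposition 2 with parameters $h_*$ and $c_0L$, where $c_0$ is a small constant. We obtain $g\in\mathcal H_d$ with

$$\|m-g\|_\mu^2\le C\varepsilon_n,\qquad \|g\|_\infty\le1+e^{L/16}h_*^s.$$

If $B\ge n$, the last quantity is at most $1+B^{1/8}\le B$. If $B<n$, then $L\le2\log n$ and $h_*^s\le n^{-1/4}$, so it is at most $1+n^{-1/8}\le B_0$. Hence $g\in\mathcal F_{d,B}$. By (11),

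$$\lambda\|a(g)\|_2^2\le e^{-6d}9^de^{2L}\le1/n.$$

Either $L=\log(nB)$, or $h_*=1$ and $d=\lceil L\rceil$. In both cases the parameters in (12) satisfy $N=d$, $\ell\asymp L$ and $h\asymp h_*$. By (8) and (14),

$$\dim V_1\le Cn\varepsilon_n\le Cn^\theta,\qquad \kappa(V_1)\le Cn^{2\theta}.$$

Moreover $\|f_{\mathbf z}\|_J\le\min\{B,2e^{3d}\}\le e^{CL}$. The exceptional event of Lemma 5 for $V_1$ therefore contributes at most

$$Cn\exp\{Cn^\theta-cn^{1-2\theta}\}=o(1/n)$$

to the expected error, because $\theta<1/3$.

Outside that event, put $H=f_{\mathbf z}-g$. By Lemma 6, there is $F\in V_1$ with $\|H-F\|_J\le2/n$. Then $\|F\|_\mu\le\sqrt2(\|H\|_n+2/n)$. The minimizing property (1) gives

$$\|H\|_n^2\le2\langle y-g,H\rangle_n+\frac1n\le2Z(V_1)\|F\|_\mu+2\|m-g\|_n\|H\|_n+\frac9n.$$

So $\|H\|_n^2$, and hence also $\|H\|_\mu^2$, is at most $C(Z(V_1)^2+\|m-g\|_n^2+1/n)$. Taking expectations and using (10), we obtain $\mathbf E\|f_{\mathbf z}-m\|_\mu^2\le C\varepsilon_n$. □

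**Proof of Corollary 1.** Parts (i) and (ii) are the cases $L\asymp\log n$ and $L=n^\theta$ of Theorem 1.

The minimax rate in (iii) is standard. Put $h=n^{-1/(2s+\alpha)}$. Let $\{\psi_i\}$ be an orthonormal basis of the functions that are polynomials in $x$ of degree less than $s$ on each interval of $\mathcal P_h$. The estimator $\sum_i\langle y,\psi_i\rangle_n\psi_i$ has risk at most $C(h^{2s}+h^{-\alpha}/n)\le Ch^{2s}$.

Conversely, take outputs $\pm1$ with mean $ch^s\sum_{w\in\mathcal P_h}\xi_w\eta_w$, using bumps as in Proposition 1. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $Cnh^{2s+\alpha}=C$. Assouad's lemma [12, Section 2.7] gives the lower bound $ch^{2s}$.

The last assertion follows from $L\ge\log n$ and $\alpha<\beta$. □

## 5. Conclusions

For the Hausdorff measure of each Julia set in Definition 2, we have found the exact order of the learning rate of (1) as a function of the constraint radius. With a fixed radius, the rate of [15] improves to the minimax rate of the support times a positive fractional power of $\log n$, and it cannot be improved further. Removing the constraint turns this logarithmic loss into a power of $n$. The same value of the pressure function determines both losses.

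The lower bounds concern deterministic parameters with $d\le n$. Larger degrees, data-dependent parameters and other Cantor measures, including the middle-third measure, are not covered.
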